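# The complexity of admissibility and stable targets in directed formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sensing graphs give the equal-gain directed formation controller a locally exponentially stable target. In every fixed dimension $d\ge 3$, deciding admissibility, a known necessary condition, is polynomial-time equivalent to symbolic determinant identity testing. Deciding whether a stable target exists is at least as hard. Both results hold for graphs known to be rigid, and an efficiently checkable classification would imply superpolynomial circuit lower bounds. Algebraic and dynamic admissibility of this controller coincide in every dimension. In the plane, a spanning minimally persistent subgraph characterizes the existence of a stable target, provided the graph is minimally rigid or the gains are normalized by squared edge length.

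## 1. Introduction

In distance-based formation control, a team of agents must reach a shape given by distances along the edges of a graph. If both ends of each edge act on its error, rigidity decides the local problem: the gradient law of Krick et al. (2009) stabilizes a generic shape exactly when the graph is generically rigid. This can be tested deterministically in polynomial time. In the plane the test rests on the theorem of Laman (1970), and a recent preprint (arXiv:2612.38174) gives one in dimension three.

With directed sensing, only one end of each edge acts, and no comparable criterion is known. Persistence (Hendrickx et al., 2007; Yu et al., 2007) is a kinematic substitute for rigidity. Yu et al. (2009) and Summers et al. (2011) stabilize minimally persistent planar formations, using gains designed for the target. Theran, Zelazo and Sidman (2025) study the directed gradient law with all gains equal. They show that its stability depends on the target, and they introduce *algebraic* and *dynamic admissibility* as necessary conditions for a stable target to exist. They test admissibility at a random configuration and ask for a combinatorial classification. Theran, Zelazo, Dewar and Schulze (2026) give one for acyclic orientations, where both conditions are equivalent to stability at every generic target. They also prove that every rigid graph has an admissible orientation.

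In this work we allow directed cycles. Our main result is that, for each $d\ge3$, admissibility is polynomial-time equivalent to deciding whether a matrix of affine forms has a nonzero determinant (Theorem 1). The reduction also applies to the question that admissibility was designed to address, namely whether any target is stable. Short certificates for the absence of stable targets would thus imply circuit lower bounds (Corollary 1). The graphs we construct are all rigid, and each has a spanning subgraph with a stable target. The difficulty therefore comes from directed feedback, and it appears already in dimension three.

The proof combines two features of the controller (Section 3). An agent that senses many neighbors responds only to a few moments of their velocities, so distinct motions can cancel exactly. Also, a directed triangle hinged on $d-1$ agents acts as an integrator, which lets us turn such a cancellation into a zero eigenvalue. We then prove two positive results. The two kinds of admissibility agree for every orientation in every dimension (Theorem 2, Section 4). In the plane, we classify the graphs that have a stable target in two settings: minimally rigid graphs with arbitrary positive gains, and arbitrary graphs with normalized gains (Theorem 3, Section 5). Redundant planar graphs with equal gains remain unclassified.

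*Notations:* The open right half-plane is $\mathbb C_+$, and eigenvalues are counted with algebraic multiplicity. A tuple of points is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For $d\ge3$ we identify $\mathbb R^3$ with $\mathbb R^3\times0\subseteq\mathbb R^d$, and we write $\bar x$ for the orthogonal projection of $x$ to $\mathbb R^3$.

## 2. The Stable Target Problem

### 2.1 The directed controller

Let $\vec{\mathcal G}$ be an orientation of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge d+1$ vertices, and put $N=dn-\binom{d+1}2$. An edge $i\to j$ means that $i$ senses $j$. Given a target $p^*$ with squared edge lengths $m^*_{ij}$, and gains $k_{ij}>0$, the agents follow

$$\dot p_i=\sum_{i\to j}k_{ij}\big(\|p_i-p_j\|^2-m^*_{ij}\big)(p_j-p_i).\tag{1}$$

The *directed controller* is the case $k_{ij}=1$, which we assume unless other gains are mentioned.

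The Jacobian of (1) at the target is $-2L(p^*)$, where

$$(L(p)u)_i=\sum_{i\to j}k_{ij}\,(p_i-p_j)\,\langle p_i-p_j,\;u_i-u_j\rangle.\tag{2}$$

We call the inner product in (2) the *strain* of the edge. In matrix form, $L=\vec R^{\top}KR$. Here $R$ is the rigidity matrix, $\vec R$ keeps only the tail entries in each row of $R$, and $K$ is the diagonal matrix of gains.

The matrix $L(p)$ annihilates the infinitesimal isometries. Its characteristic polynomial is therefore divisible by $\lambda^{\binom{d+1}2}$ when $p$ affinely spans $\mathbb R^d$, and by continuity for all $p$. We call the other $N$ eigenvalues *essential*, and we denote their product by $\Delta(p)$. It is a polynomial in $p$.

**Definition 1.** A target is *stable* if all its essential eigenvalues lie in $\mathbb C_+$.

Stable targets form an open set, and they exist only if $\mathcal G$ is $d$-rigid. The edge operator $\eta=2R\vec R^\top K$ of Theran et al. (2025) satisfies $\eta R=2RL$. So at a regular target of a $d$-rigid graph, the eigenvalues of $\eta|_{\mathrm{Im}\,R}$ are twice the essential ones. At such targets, Definition 1 is equivalent to local exponential stability of the shape under (1) (Theran et al., 2026, Theorem II.7).

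### 2.2 Admissibility

**Definition 2.** The orientation $\vec{\mathcal G}$ is *algebraically admissible*, or simply *admissible*, if $\Delta\not\equiv0$. It is *dynamically admissible* if at every generic target no essential eigenvalue has zero real part.

For $d$-rigid graphs these are the notions of Theran et al. (2025). An orientation with a stable target is admissible. Admissibility in turn has a simple combinatorial consequence.

**Lemma 1 (Counting condition).** *If $\Delta(p)\ne0$ for some $p$ and some gains, then $\vec{\mathcal G}$ has a spanning minimally $d$-rigid subgraph with all out-degrees at most $d$.*

*Proof.* The matrices $L$ and $R\vec R^\top K$ have the same nonzero eigenvalues. Summing the principal minors of order $N$ of the latter gives

$$\Delta=\sum_{S\subseteq\mathcal E,\ |S|=N}\det\big(R_S\vec R_S^{\top}\big)\prod_{e\in S}k_e,\tag{3}$$

where the subscript selects rows. In a nonzero term, $R_S$ has rank $N$, so $(\mathcal V,S)$ is minimally $d$-rigid. The rows of $\vec R_S$ are also independent, so at most $d$ of them share a tail. ∎

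## 3. From Symbolic Determinants to Sensing Graphs

An instance of *symbolic determinant identity testing* (SDIT) is a square matrix $X$ whose entries are affine forms in variables $x_1,\dots,x_m$ with integer coefficients. The question is whether $\det X\not\equiv0$. The problem goes back to Edmonds (1967). Evaluation at a random point solves it with high probability, and finding a deterministic polynomial-time algorithm is a central problem of complexity theory.

### 3.1 The main result

**Theorem 1 (Hardness of admissibility and stability).** *Fix $d\ge3$, and let all gains equal one. From an instance $X$ of SDIT one can construct, in polynomial time, an orientation $\vec{\mathcal G}_X$ such that:*

1. *if $\det X\not\equiv0$, then $\vec{\mathcal G}_X$ has a stable target in $\mathbb R^d$;*
2. *if $\det X\equiv0$, then $\vec{\mathcal G}_X$ is not admissible, and so has no stable target;*
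3. *in both cases, some spanning subgraph of $\vec{\mathcal G}_X$ has a stable target.*

*Conversely, admissibility reduces to SDIT in polynomial time.*

By part 3, every $\vec{\mathcal G}_X$ is $d$-rigid and satisfies the counting condition. So the converse of Lemma 1 fails for equal gains, and adding sensing links can destroy every stable target. Equal gains matter here, since the terms of (3) cannot cancel identically when the gains are algebraically independent.

**Corollary 1 (Certificates imply lower bounds).** *Fix $d\ge3$ and equal gains. Suppose that some language in $\mathsf{NP}$ contains every inadmissible orientation of a $d$-rigid graph, and no orientation with a stable target. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$. In particular, this conclusion holds if either admissibility or the existence of a stable target is decidable in deterministic polynomial time.*

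*Proof.* By Theorem 1, the hypothesis puts $\{X:\det X\equiv0\}$ in $\mathsf{NP}$. Arithmetic formulas convert to symbolic determinants in polynomial time (Valiant, 1979), so the identically zero formulas also form a language in $\mathsf{NP}$. Kabanets and Impagliazzo (2004) show that this implies the stated alternative. ∎

Section 3.2 encodes $X$ in a bipartite sensing pattern. Sections 3.3 and 3.4 place that pattern in a feedback loop, and Section 3.5 completes the proof of Theorem 1.

### 3.2 Exact cancellation

A *core* $\mathcal K$ consists of:

- a set $B$ of *sources*, each with a label $c(b)$;
- a set $A$ of at least $d$ *readers*;
- for each reader $a$, a set $B(a)\subseteq B$ of at least $d$ sources.

Take a vector $q_c\in\mathbb R^3$ for each label, and points $p_b,p_a\in\mathbb R^d$. For $\sigma\in\mathbb R^B$ set

$$u_b=\sigma_b\,q_{c(b)}\times\bar p_b,\qquad \Phi_a(\sigma)=\sum_{b\in B(a)}(p_a-p_b)\langle p_a-p_b,u_b\rangle.\tag{4}$$

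Thus each source rotates about an axis determined by its label, and $\Phi_a$ is the resulting input to the reader $a$. The core is *faithful* if $\Phi=(\Phi_a)_{a\in A}$ is injective for generic $q_c,p_b,p_a$. If the core is not faithful, then $\Phi$ has a nonzero kernel for every choice of these data.

**Proposition 1.** *From $X$ one can construct in polynomial time a core $\mathcal K_X$ that is faithful if and only if $\det X\not\equiv0$. In either case, shrinking the sets $B(a)$ suitably gives a faithful core.*

*Proof.* We pass through two linear systems.

*Step 1: a scalar system.* Rewrite $X\xi=0$, using auxiliary unknowns, as a system of equations of two types:

- (a) a sum of distinct unknowns is zero;
- (b) $\beta=x_i\alpha$.

Type (a) provides negation, copying and addition. Repeated doubling then provides integer multiples. So we can compute each entry of $X\xi$ and set it to zero with polynomially many equations, in such a way that $\xi$ determines every auxiliary unknown. For generic $x$, this system has only the zero solution if and only if $\det X\not\equiv0$.

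*Step 2: a vector system.* Next we produce a system in unknowns $w_\ell\in\mathbb R^3$, with labels $c(\ell)$, of the form

$$\langle w_\ell,q_{c(\ell)}\rangle=0\quad\text{for all }\ell,\qquad\sum_{\ell\in I_j}w_\ell=0\quad\text{for all }j.\tag{5}$$

The construction is of von Staudt type. The labels are $\mathrm I,\mathrm{II},\mathrm{III}$ and $0,1,\dots,m$. We can impose a second label on an unknown $w$ by adding a new unknown $w'$ with that label and the equation $w+w'=0$.

Let the $q_c$ be generic. Use the inner products with $q_{\mathrm I},q_{\mathrm{II}},q_{\mathrm{III}}$ as coordinates $(w^1,w^2,w^3)$ on $\mathbb R^3$. Label $i\in\{0,\dots,m\}$ then imposes
$$q_i^1w^1+q_i^2w^2+q_i^3w^3=0,$$
and the coefficients $q_i^l$ are algebraically independent.

Represent each scalar unknown $\alpha$ by a vector $w_\alpha$ with labels II and III, so that $w_\alpha=(\alpha,0,0)$. Equations of type (a) carry over directly. For an equation $\beta=x_i\alpha$, introduce a vector $v=(0,\gamma,0)$ with labels I and III, a vector $v'$ with label $i$, and a vector $v''$ with label $0$. Impose

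$$w_\alpha+v+v'=0,\qquad w_\beta+v+v''=0.$$

These equations determine $v'$ and $v''$, and they say that $q_i^1\alpha+q_i^2\gamma=0$ and $q_0^1\beta+q_0^2\gamma=0$. So they determine $\gamma$ and impose

$$\beta=\frac{q_i^1q_0^2}{q_i^2q_0^1}\,\alpha .$$

These $m$ ratios are algebraically independent. Hence, for generic $q_c$, system (5) has only the zero solution if and only if $\det X\not\equiv0$. Every unknown occurs in some $I_j$.

*Step 3: the core.* For each unknown $w_\ell$, take a set $B_\ell$ of $2d+1$ sources with label $c(\ell)$. For each $j$, take $\binom{d+2}2|I_j|$ readers, all with $B(a)=\bigcup_{\ell\in I_j}B_\ell$. This is $\mathcal K_X$. Fix generic data, and define the *moments*

$$S_\ell=\sum_{b\in B_\ell}u_b\,(1,\;p_b^\top)\in\mathbb R^{3\times(d+1)}.$$

Since $\langle p_b,u_b\rangle=0$, a reader $a$ of equation $j$ has $\Phi_a=\phi_j(p_a)$, where

$$\phi_j(z)=z\,\Big\langle z,\sum_bu_b\Big\rangle-\sum_bp_b\langle u_b,z\rangle$$

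and both sums run over $\bigcup_{\ell\in I_j}B_\ell$. A polynomial of degree at most two that vanishes at $\binom{d+2}2$ generic points is zero. Separating the quadratic and linear parts of $\phi_j$, we obtain

$$\Phi(\sigma)=0\iff\sum_{\ell\in I_j}S_\ell=0\quad\text{for all }j.\tag{6}$$

It remains to find the possible moments. For $q\neq0$, let $\mathcal M_q$ be the span of the matrices $(q\times\bar z)(1,z^\top)$ over $z\in\mathbb R^d$. Divide such a matrix into its first column, its next three columns, and each of its remaining $d-3$ columns. These parts involve disjoint sets of monomials in $z$, so $\mathcal M_q$ is the direct sum of their spans.

Each single column spans $q^\perp\subset\mathbb R^3$. The three-column part spans the image of the symmetric $3\times3$ matrices under the map that applies $q\times{}$ to every column. The kernel of that map is $\mathbb R\,qq^\top$, so its image has dimension five. Therefore

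$$\dim\mathcal M_q=2+5+2(d-3)=2d+1.$$

Moreover, $\mathcal M_q$ contains $(w,0,\dots,0)$ for every $w\in q^\perp$. The $2d+1$ generic points of $B_\ell$ give a basis of $\mathcal M_{q_{c(\ell)}}$. So $(\sigma_b)_{b\in B_\ell}\mapsto S_\ell$ is an isomorphism onto that space.

If (5) has a nonzero solution, choose $\sigma$ with $S_\ell=(w_\ell,0,\dots,0)$ for all $\ell$. Then $\sigma\ne0$, and $\Phi(\sigma)=0$ by (6). Conversely, suppose that (5) has only the zero solution and that $\Phi(\sigma)=0$. For each column index, the corresponding columns of the $S_\ell$ solve (5). Hence all $S_\ell$ vanish, and $\sigma=0$. This proves the first assertion.

*Step 4: pruning.* Each equation has at least as many readers as sources. We can therefore let each reader keep exactly $d$ of its sources, in such a way that every source is kept by some reader. The $d$ vectors $p_a-p_b$ at a reader are now independent. So $\Phi_a=0$ forces $\sigma_b\det(q_{c(b)},\bar p_b,\bar p_a)=0$, and hence $\sigma_b=0$, for each source that $a$ kept. The pruned core is faithful. ∎

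### 3.3 A directed triangle as an integrator

A *rotor* consists of three agents $r_1,r_2,r_3$ and $d-1$ *hinge* agents. Each $r_i$ senses all the hinge agents and $r_{i+1}$, with indices taken modulo three. For $d=3$ this is an orientation of half of the double banana. Graphs of this kind underlie the failure of structural persistence studied by Yu et al. (2007).

Let the hinge positions $h_1,\dots,h_{d-1}$ be affinely independent. Write $\kappa$ for their centroid and $U$ for the span of their differences. The rotor is *symmetric* if $r_i$ is at $\kappa+s_i$, where $s_1,s_2,s_3$ are unit vectors in the plane $U^\perp$ with sum zero.

**Lemma 2 (Rotor).** *For a symmetric rotor, the diagonal block of $L$ on $r_1,r_2,r_3$ has a simple zero eigenvalue, and its other eigenvalues lie in $\mathbb C_+$. Let $y\neq0$ be a left null vector of this block. There is a $\gamma\ne0$ such that, if $u$ equals $v$ at the hinge agent $h_l$ and vanishes elsewhere, then*

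$$\sum_i\langle y_i,(Lu)_{r_i}\rangle=\gamma\,\langle\kappa-h_l,v\rangle.\tag{7}$$

*Proof.* The hinge edges contribute

$$(d-1)s_is_i^\top+\sum_l(\kappa-h_l)(\kappa-h_l)^\top$$

to the diagonal block at $r_i$. The sum is positive definite on $U$ and zero on $U^\perp$, and the triangle's edge vectors lie in $U^\perp$. So the components in $U$ decouple and give positive eigenvalues.

In $U^\perp$, let $s_i'$ be the quarter turn of $s_i$ toward $s_{i+1}$, and write $u_{r_i}=\alpha_is_i+\beta_is_i'$. The strain of $r_i\to r_{i+1}$ is

$$\epsilon_i=\tfrac32(\alpha_i+\alpha_{i+1})-\tfrac{\sqrt3}2(\beta_i-\beta_{i+1}),$$

and

$$(Lu)_{r_i}=\big((d-1)\alpha_i+\tfrac32\epsilon_i\big)s_i-\tfrac{\sqrt3}2\epsilon_i\,s_i'.$$

This operator is block circulant. For a cube root of unity $\zeta$, its Fourier block is

$$\begin{pmatrix}d-1+\frac94(1+\zeta)&-\frac{3\sqrt3}4(1-\zeta)\\[2pt]-\frac{3\sqrt3}4(1+\zeta)&\frac34(1-\zeta)\end{pmatrix}.$$

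With $\omega=\frac34(d-1)$, the characteristic equation of this block is

$$\lambda^2-(d+2)\lambda+\omega=\zeta\big(\tfrac32\lambda+\omega\big).$$

The left side has two positive roots with product $\omega$. The sum of their squares is $\rho=(d+2)^2-2\omega>\frac94$.

Suppose that $\operatorname{Re}\lambda\le0$. The squared modulus of the left side is then at least $|\lambda|^4+\rho|\lambda|^2+\omega^2$. That of the right side is at most $\frac94|\lambda|^2+\omega^2$. So a solution must have $\lambda=0$, and then $\zeta=1$.

The block for $\zeta=1$ has eigenvalues $0$ and $d+\frac72$, and it gives the left null vector $y_i=3\sqrt3\,s_i+(2d+7)s_i'$. For $u$ as in the statement,
$$(Lu)_{r_i}=-(\kappa+s_i-h_l)\langle\kappa+s_i-h_l,v\rangle.$$
Since $\langle y_i,\kappa+s_i-h_l\rangle=3\sqrt3$ and $\sum_is_i=0$, equation (7) holds with $\gamma=-9\sqrt3$. ∎

Thus a sustained displacement of a hinge agent toward $\kappa$ makes the rotor turn. In the plane the hinge is a single point and the right side of (7) vanishes, so there is no such input.

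### 3.4 Closing the loop

Given a core $\mathcal K$, define $\vec{\mathcal G}(\mathcal K)$ by the following table, in which $b$ ranges over $B$ and $a$ over $A$. The agents $o_1,\dots,o_{d-2}$ are called *hubs*.

| Agent | Agents it senses |
|---|---|
| base agent $o_i$, $1\le i\le d$ | $o_j$ for $j<i$ |
| anchor $g_c$, one for each label $c$ | $o_1,\dots,o_d$ |
| private anchor, $d$ for each pair $(b,a)$ | $o_1,\dots,o_d$ |
| source $b$ | the hubs, $g_{c(b)}$ and $r_{b1}$ |
| reader $a$ | the sources in $B(a)$ |
| tap $t_{ba}$ | $a$ and the private anchors of $(b,a)$ |
| collector $f_b$ | $t_{ba}$ for all $a\in A$ |
| rotor agent $r_{bi}$, $i=1,2,3$ | the hubs, $f_b$ and $r_{b,i+1}$ |

No two agents sense each other, so this is an orientation of a simple graph. Its size is polynomial in that of $\mathcal K$. Each rotor drives a source, the sources drive the readers, and the readers feed back to the rotors through the taps and collectors.

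**Proposition 2.** *If $\mathcal K$ is faithful, then $\vec{\mathcal G}(\mathcal K)$ has a stable target. Otherwise $\vec{\mathcal G}(\mathcal K)$ is not admissible.*

*Proof.* Suppose that the hubs are affinely independent. After an isometry, $p_{o_1}=0$ and the hubs span $0\times\mathbb R^{d-3}$. Put $q_c=\bar p_{g_c}$. For any agent $v$, the field $z\mapsto\bar p_v\times\bar z$ is an infinitesimal rotation that fixes $v$ and the hubs.

Hold the hubs, anchors and collectors fixed, and give the sources and rotors the velocities

$$u_b=\sigma_b\,q_{c(b)}\times\bar p_b,\qquad u_{r_{bi}}=\theta_b\,\bar p_{f_b}\times\bar p_{r_{bi}}.\tag{8}$$

Every edge leaving a source or a rotor agent then has zero strain, except possibly $b\to r_{b1}$. That edge has zero strain exactly when

$$\sigma_b\det(q_{c(b)},\bar p_b,\bar p_{r_{b1}})=\theta_b\det(\bar p_{f_b},\bar p_b,\bar p_{r_{b1}}).\tag{9}$$

**The unfaithful case.** Consider the nonempty open set of configurations in which the base is affinely independent and the determinants in (9) are nonzero. Choose $\sigma\ne0$ with $\Phi(\sigma)=0$, and define $\theta$ by (9). Define $u$ by (8) on sources and rotors, and by zero elsewhere.

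Only edges from readers to sources can have nonzero strain. At a reader, $(Lu)_a=-\Phi_a(\sigma)=0$. Thus $Lu=0$. The field $u$ is nonzero and vanishes at $d$ affinely independent points, so it is not an infinitesimal isometry. Hence $\Delta$ vanishes on an open set, and therefore identically.

**The faithful case.** We construct a stable target. The idea is that of low-gain integral control (Davison, 1976), with a short edge playing the part of the small gain.

*Step 1: placement.* Put the hubs at the origin and at the standard basis vectors $e_4,\dots,e_d$. Choose the $q_c\in\mathbb R^3$ and the positions of the sources, readers and collectors to be jointly generic. Put $g_c$ at $q_c$.

Make each rotor symmetric, and let $\kappa_b$ be the centroid of its hinge. The point $\bar p_{r_{b1}}$ may be chosen anywhere on a circle whose plane misses the origin. A nonzero linear form vanishes at no more than two points of this circle. So we can make both determinants in (9) nonzero.

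Put the tap $t_{ba}$ at $p_a+\delta z_{ba}$, where $\delta$ is small. Put its private anchors at $p_a+v_1,\dots,p_a+v_d$, where $\sum_lv_lv_l^\top=\Gamma_{ba}$ is positive definite. The vectors $z_{ba}$ and the matrices $\Gamma_{ba}$ are chosen in Step 3, independently of $\delta$. Changing the signs of the $v_l$ if needed, we ensure that every anchor has nonzero projection to $\mathbb R^3$.

Finally, place $o_{d-1}$ and $o_d$ at a basis of a plane in $\mathbb R^3$ that contains none of these projections. The diagonal block of $L$ at $o_i$ is then positive semidefinite of rank $i-1$. The block at each anchor is positive definite.

Since $L$ is block triangular, the base and anchors contribute exactly $\binom{d+1}2$ zero eigenvalues, and otherwise positive ones. It remains to put the spectrum of the principal submatrix $L^\circ(\delta)$ on all the other agents into $\mathbb C_+$. This submatrix does not depend on the positions of $o_{d-1}$ and $o_d$.

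*Step 2: reduction to the rotors.* Let $P$ be the set of rotor agents, and let $Q$ be the set of sources, readers, taps and collectors. The matrix $L_{PP}$ does not depend on $\delta$, and it is a direct sum of blocks as in Lemma 2. Its kernel has a basis $(\tau_b)_{b\in B}$, where $\tau_b$ is the motion (8) of rotor $b$ with $\theta_b=1$. Let $y_b$ be the left null vector of that rotor with $y_b^\top\tau_b=1$, and let $\gamma_b\ne0$ be its constant in (7).

The matrix $L_{QQ}(\delta)$ is block triangular in the order sources, readers, taps, collectors. Put $h_{ba}=p_{f_b}-p_a$. At $\delta=0$, the diagonal blocks at readers, taps and collectors are

$$G_a=\sum_{b\in B(a)}(p_a-p_b)(p_a-p_b)^\top,\qquad\Gamma_{ba},\qquad H_b=\sum_{a\in A}h_{ba}h_{ba}^\top.$$

All of them are positive definite. So is the block at a source, whose $d$ edge vectors are independent because the left determinant in (9) is nonzero.

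For $(\delta,\lambda)$ near $(0,0)$ and any $u_P$, solve
$$(L_{QQ}-\lambda)u_Q=-L_{QP}u_P$$
in the order above. The edge $t_{ba}\to a$ enters $L$ through $\delta^2z_{ba}z_{ba}^\top$. So the components of $u_Q$ at taps and collectors are divisible by $\delta^2$. The only agents of $Q$ that rotors sense are collectors. Hence

$$L_{PQ}u_Q=\delta^2\,\Theta(\delta,\lambda)\,u_P,$$

where $\Theta$ is analytic near $(0,0)$. Taking a Schur complement gives

$$\det(L^\circ-\lambda)=\det(L_{QQ}-\lambda)\,\det\big(L_{PP}-\lambda+\delta^2\Theta(\delta,\lambda)\big).\tag{10}$$

In particular, $L^\circ(0)$ has $|B|$ zero eigenvalues, and all its other eigenvalues lie in $\mathbb C_+$.

Define the $B\times B$ matrix $\Lambda$ by $\Lambda_{bb'}=y_b^\top\Theta(0,0)\tau_{b'}$. In the last determinant of (10), substitute $\lambda=\delta^2\nu$ and use the splitting $\operatorname{Ker}L_{PP}\oplus\operatorname{Im}L_{PP}$. After division by $\delta^{2|B|}$, this determinant converges to a nonzero multiple of $\det(\Lambda-\nu)$ as $\delta\to0$, locally uniformly in $\nu$.

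By Rouché's theorem, the $|B|$ small eigenvalues of $L^\circ(\delta)$ are $\delta^2(\nu+o(1))$, where $\nu$ runs over the eigenvalues of $\Lambda$. It therefore suffices to put the spectrum of $\Lambda$ into $\mathbb C_+$.

*Step 3: choosing the taps.* Take $\lambda=0$ and $u_P=\sum_b\theta_b\tau_b$. The sources respond as in (8), with $\sigma$ given by (9). The readers respond with
$$u_a=G_a^{-1}\Phi_a(\sigma)=:Y_a\theta.$$
The map $\theta\mapsto\sigma$ is invertible and the core is faithful. So the matrix $Y$ obtained by stacking the $Y_a$ is injective. The taps and collectors respond with

$$u_{t_{ba}}=\delta^2\,\Gamma_{ba}^{-1}z_{ba}z_{ba}^\top Y_a\theta+O(\delta^3),$$
$$u_{f_b}=H_b^{-1}\sum_ah_{ba}h_{ba}^\top u_{t_{ba}}+O(\delta^3).$$

By (7), we get

$$(\Lambda\theta)_b=\sum_a\mu_{ba}\,\big(h_{ba}^\top\Gamma_{ba}^{-1}z_{ba}\big)\,z_{ba}^\top Y_a\theta,\tag{11}$$

where $\mu_{ba}=\gamma_b\langle\kappa_b-p_{f_b},H_b^{-1}h_{ba}\rangle$.

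Each $\mu_{ba}$ is nonzero. Indeed, $\kappa_b-p_{f_b}$ is a rational vector minus $\frac{d-2}{d-1}p_{f_b}$. The nonzero vector $H_b^{-1}h_{ba}$ is a rational function of the vectors $h_{ba'}$, $a'\in A$, and these are jointly generic with $p_{f_b}$.

Let $Z$ be the $|B|\times d|A|$ matrix with blocks $z_{ba}^\top$. Choose it so close to a left inverse of $Y$ that the spectrum of $ZY$ lies in $\mathbb C_+$. After a small perturbation, every pair $z_{ba},h_{ba}$ is linearly independent.

An inner product can take any prescribed value on two independent vectors. So we may choose $\Gamma_{ba}\succ0$ with $h_{ba}^\top\Gamma_{ba}^{-1}z_{ba}=1/\mu_{ba}$. Then (11) gives $\Lambda=ZY$, and the target is stable for all small $\delta\ne0$. ∎

### 3.5 Proof of Theorem 1

Set $\vec{\mathcal G}_X=\vec{\mathcal G}(\mathcal K_X)$. Parts 1 and 2 follow from Propositions 1 and 2. The graph of the pruned core is a spanning subgraph of $\vec{\mathcal G}_X$, and Proposition 2 applied to it gives part 3.

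For the converse, let $T(p)$ be the $dn\times\binom{d+1}2$ matrix whose columns are the coordinate translations and infinitesimal rotations of $p$. The matrix

$$\begin{pmatrix}0&\vec R^\top&T\\-R&I&0\\-T^\top&0&I\end{pmatrix}$$

has integer affine entries in $p$, and its determinant is $\det(L+TT^\top)$.

Suppose that $p$ affinely spans $\mathbb R^d$. Since $LT=0$, the operator $L+TT^\top$ preserves $\operatorname{Im}T$, where it has matrix $T^\top T$. It induces the same map as $L$ on the quotient by $\operatorname{Im}T$. Its determinant is therefore $\det(T^\top T)\,\Delta$. This is a nonzero polynomial exactly when the orientation is admissible. ∎

## 4. Algebraic and Dynamic Admissibility

For a general polynomial family of matrices, hyperbolicity is not a generic property, as Theran et al. (2026) point out. They deduce dynamic admissibility (which they call strong admissibility) from the existence of a stable target. For the directed controller, invertibility at one target is already enough.

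**Theorem 2 (The two notions coincide).** *For equal gains and in every dimension, an orientation is dynamically admissible if and only if it is algebraically admissible.*

In particular, Theorem 1 applies to dynamic admissibility as well. The proof of Theorem 2 looks at the spectrum near configurations on a line.

We use a standard consequence of Perron–Frobenius theory. Consider the Laplacian of a directed graph with positive weights, and its diagonal block on a strong component. If an edge leaves the component, the spectrum of the block lies in $\mathbb C_+$. Otherwise we call the component *closed*. In that case the block has a simple zero eigenvalue with constant eigenvector, and the rest of its spectrum lies in $\mathbb C_+$.

Call $p^0$ a *line configuration* if $p^0_i=x_ie$ for a unit vector $e$ and distinct real numbers $x_i$.

**Lemma 3.** *Let $p^0$ be a line configuration. The nonzero eigenvalues of $L(p^0)$ lie in $\mathbb C_+$. For every configuration $q$, the eigenvalues of $L(p^0+tq)$ that tend to zero with $t$ are $O(t^2)$.*

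*Proof.* The matrix $L$ is block triangular over the strong components, so we treat one component. Split each velocity into its parts along $e$ and orthogonal to $e$. By (2), the block of $L(p^0+tq)$ has the form

$$\begin{pmatrix}L_{11}(t)&tL_{12}(t)\\tL_{21}(t)&t^2L_{22}\end{pmatrix}$$

with polynomial entries. Here $L_{11}(0)$ is the corresponding block of the Laplacian with weights $(x_i-x_j)^2$.

If the component is closed, constant fields lie in the kernel for every $t$, and we pass to the quotient by them. This removes $d$ identically zero eigenvalues and preserves the displayed form. In both cases, $L_{11}(0)$ now has its spectrum in $\mathbb C_+$. This proves the first claim.

For $(t,\lambda)$ near $(0,0)$, the matrix $\lambda-L_{11}(t)$ has a bounded inverse. So a small eigenvalue $\lambda$ is also an eigenvalue of
$$t^2\big(L_{22}+L_{21}(\lambda-L_{11})^{-1}L_{12}\big),$$
and is therefore $O(t^2)$. ∎

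*Proof of Theorem 2.* Dynamic admissibility implies algebraic admissibility by definition. For the converse, write
$$\det(\lambda-L(p))=\lambda^{\binom{d+1}2}\psi(\lambda,p).$$
Algebraic admissibility says that $\lambda$ does not divide $\psi$. We claim that $\psi(\lambda,p)$ and $\psi(-\lambda,p)$ are coprime in $\mathbb Q[\lambda,p]$.

Suppose that they have a nonconstant common factor $F$. The polynomial $\psi$ is monic in $\lambda$. It is also homogeneous when $\lambda$ has weight two and $p$ has weight one. So we may write

$$F=\lambda^s+F_1(p)\lambda^{s-1}+\dots+F_s(p),$$

where $s\ge1$ and $F_j$ is homogeneous of degree $2j$.

At a line configuration $p^0$, each root of $F$ and its negative are both eigenvalues of $L(p^0)$. By Lemma 3, all these roots are zero. By the same lemma, the roots at $p^0+tq$ are $O(t^2)$, and so $F_j(p^0+tq)=O(t^{2j})$.

But $F_j(p^0+tq)$ is a polynomial in $t$ of degree at most $2j$, in which $t^{2j}$ has coefficient $F_j(q)$. It must therefore equal $t^{2j}F_j(q)$. Setting $t=1$ gives

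$$F_j(p^0+q)=F_j(q)\qquad\text{for all }q.$$

Every configuration is a finite sum of line configurations. Hence $F_j$ is constant, and so it is zero. Then $F=\lambda^s$, which contradicts $\lambda\nmid\psi$ and proves the claim.

The resultant in $\lambda$ of $\psi(\lambda,p)$ and $\psi(-\lambda,p)$ is thus a nonzero element of $\mathbb Q[p]$. It does not vanish at a generic target. An essential eigenvalue on the imaginary axis would be a common root of the two polynomials, because $\psi$ has real coefficients. So no such eigenvalue occurs. ∎

## 5. Stable Targets in the Plane

In the plane, a minimally rigid graph with all out-degrees at most two is the same as a *minimally persistent* graph (Hendrickx et al., 2007). We now give two settings in which the counting condition of Lemma 1 is sufficient for a stable target.

The *normalized controller* is (1) with $k_{ij}=1/m^*_{ij}$, for targets with nonzero edge lengths. Each agent can compute these gains from its own desired distances.

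**Theorem 3 (Planar classification).** *Let $d=2$.*

1. *The normalized controller has a stable target if and only if $\vec{\mathcal G}$ has a spanning minimally persistent subgraph.*
2. *Suppose that $\mathcal G$ is minimally rigid. Then the following are equivalent: all out-degrees are at most two; $\vec{\mathcal G}$ is admissible; the directed controller has a stable target; some nonempty open set of targets is stable for every choice of positive gains.*

The condition in part 1 asks for $2n-3$ edges that are independent in both the planar rigidity matroid and a partition matroid. Matroid intersection decides it in deterministic polynomial time.

The proof uses targets whose edges are almost parallel to the coordinate axes. The recursive splitting that produces them comes from the proof of Laman's theorem by Tay (1993). A *branching* will mean a forest in which every out-degree is at most one.

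**Lemma 4.** *The edges of a minimally persistent graph split into two branchings $\mathcal F_1,\mathcal F_2$. Moreover, there are configurations $p(\varepsilon)$, with distinct points for small $\varepsilon>0$, such that the direction of every difference $p_i-p_j$ tends to $\pm e_1$ or $\pm e_2$ as $\varepsilon\downarrow0$. For an edge of $\mathcal F_l$, the limit is $\pm e_l$.*

*Proof.* By a theorem of Frank (1979), the edges of a directed graph split into two branchings if all out-degrees are at most two and every nonempty vertex set $W$ spans at most $2(|W|-1)$ edges. Here every $W$ with $|W|\ge2$ spans at most $2|W|-3$ edges, so the branchings exist.

By induction on $|W|$, we construct positions on each nonempty $W\subseteq\mathcal V$ that are polynomial in $\varepsilon$ and have the required limits. A single vertex goes to the origin.

If $|W|\ge2$, the edge count shows that $\mathcal F_1$ and $\mathcal F_2$ cannot both be connected on $W$. Suppose that $\mathcal F_2$ is disconnected; the other case is symmetric. Split $W$ into nonempty sets $W'$ and $W''$ joined by no edge of $\mathcal F_2$, and let $p'$ and $p''$ be their positions given by induction. Use $\varepsilon p'$ on $W'$ and $e_1+\varepsilon p''$ on $W''$. Directions within each part are unchanged, and directions between the parts tend to $\pm e_1$. ∎

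*Proof of Theorem 3.* In part 1, necessity is Lemma 1. For sufficiency, apply Lemma 4 to the spanning subgraph. With normalized gains, $L$ depends only on the edge directions. So $L(p(\varepsilon))$ converges to $L_1\oplus L_2$, where $L_l$ is the unweighted Laplacian of those edges of $\vec{\mathcal G}$ whose direction tends to $\pm e_l$.

Consider a closed strong component of the graph underlying $L_l$. Following edges of $\mathcal F_l$ inside it, we reach a vertex with no outgoing edge in $\mathcal F_l$. There are $n-|\mathcal F_l|$ such vertices in total. Hence $L_l$ has at most that many zero eigenvalues, and at least $|\mathcal F_l|$ eigenvalues in $\mathbb C_+$.

It follows that, for small $\varepsilon$, the matrix $L(p(\varepsilon))$ has at least $|\mathcal F_1|+|\mathcal F_2|=2n-3$ eigenvalues in $\mathbb C_+$. So $p(\varepsilon)$ is stable.

In part 2, each condition implies the one before it, by the definitions and Lemma 1. It remains to derive the last condition from the first. Let $D$ be the diagonal matrix of edge lengths, and put $M=D^{-1}R\vec R^\top D^{-1}$. Since $|\mathcal E|=N$, the essential eigenvalues are those of $R\vec R^\top K$. This matrix is similar to $ME$, where $E=KD^2$.

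The diagonal entries of $M$ equal one. For distinct edges $e$ and $f$, the entry $M_{ef}$ is zero unless the tail of $f$ is an end of $e$. In that case it is, up to sign, the cosine of the angle between them.

Along $p(\varepsilon)$, edges with a common tail become perpendicular, since they lie in different branchings. So in the limit $M_0$, an off-diagonal entry is nonzero only if $f$ immediately follows $e$ in one branching. Thus $M_0$ is triangular, with unit diagonal, in a suitable order of the edges.

Conjugating by a positive diagonal matrix makes the off-diagonal entries of $M_0$ as small as we like. Hence there is a positive diagonal matrix $J$ with $JM_0+M_0^\top J\succ0$. For small $\varepsilon$, the same inequality holds for $M$ on a neighborhood of $p(\varepsilon)$. On that neighborhood, every positive diagonal $E$ satisfies

$$(EJ)(ME)+(ME)^\top(EJ)=E\,(JM+M^\top J)\,E\succ0.$$

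By Lyapunov's theorem, the spectrum of $ME$ lies in $\mathbb C_+$. ∎

## 6. Further Directions

Theorem 3 does not cover planar graphs with redundant edges and equal gains. The rotor has no input in the plane, so Theorem 1 gives no obstruction there, and the counting condition may still be sufficient. In dimension three, our cancellation uses the polynomial form of the equal-gain law, and we do not know the complexity of the corresponding problems for the normalized controller. Finally, we do not know whether every admissible orientation has a stable target. This holds for minimally rigid graphs in the plane and for the graphs of Section 3. If it holds in general, then for $d\ge3$ the existence of a stable target is itself equivalent to SDIT.
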